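# Logarithmic Depth for Deep Q-Networks via the Intrinsic Dimension of Bellman Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation theorems for Deep Q-Networks (DQNs) in continuous time assign one block of layers to each Bellman update, so that depth grows with the number $T/\delta$ of decision times. We ask whether this correspondence is necessary, and show that it is not when the noise is uniformly elliptic, even if the action controls the volatility. In fixed dimension $n$, and uniformly in $\delta$, the map from rewards to the optimal Q-function is approximated within $\epsilon$ by a ReLU operator network of depth $O(\log(1/\epsilon))$ and size $\exp(O(\log^{n+2}(1/\epsilon)))$. For every $\alpha>0$, it is also approximated with polynomial size and depth $O(\epsilon^{-\alpha})$. The reason is that Bellman iterates form a very small set despite their limited smoothness. After a fixed positive time their metric entropy is $O(\log^{1+n/2}(1/\epsilon))$, the exact order for the heat equation, and that many point values determine them stably. A linear decoder can require a power of $1/\epsilon$ coordinates. The upper bounds all follow from a Krylov–Safonov estimate for differences of iterates.

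## 1 Introduction

Deep Q-Networks (Mnih et al., 2015) represent the optimal action-value function $Q^*$ by a neural network. For a controlled diffusion whose actions are held for a duration $\delta$, Qi (2025) proposed a residual architecture in which each block imitates one Bellman update. Network depth then counts iterations, and at least $T/\delta$ of them are needed to cross the horizon. Regularity enters that analysis only by placing the iterates in a compact set. In discussing rates, Qi (2025, Section 5) raises the possibility that this set has an intrinsic dimension far below the number of grid points.

These two themes lead to one question. *How large is the set of Bellman iterates, and if it is small, does a network still need one block per iteration?*

Existing results leave the question open. Under uniform ellipticity, Qi (2026) places the iterates in Hölder balls. This gives entropy bounds that are powers of $1/\epsilon$ and deteriorate as $\delta\to0$. Blessing, Schmocker and Sgarabottolo (2026) obtain rates for Hamilton–Jacobi–Bellman (HJB) semigroups, again by composing one network per time step. Generic Lipschitz operators require exponential size (Lanthaler and Stuart, 2023), and general finite Markov Decision Processes (MDPs) are P-complete (Papadimitriou and Tsitsiklis, 1987), so some structure has to be used.

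Logarithmic or polylogarithmic depth is known for classes of *semilinear* equations, through Picard iteration around a fixed linear operator (Furuya and Kratsios, 2024; Furuya, Taniguchi and Okuda, 2024). Controlled volatility makes the equation fully nonlinear. In that case fast convergence of Newton's method is known locally and for smooth nonlinearities (Gomes et al., 2026). For general controlled volatility, we know of no earlier construction of quasi-polynomial size whose depth is below a fixed power of $1/\epsilon$.

We answer the question for uniformly elliptic dynamics. Our contributions are:

1. We prove an oscillation estimate for the *difference* of two Bellman iterates, uniformly in $\delta$ (Lemma 3.1).
2. We deduce that after a fixed positive time the iterates have metric entropy $O(\log^{1+n/2}(1/\epsilon))$, and that a residual decoder recovers them from that many samples (Theorem 3.2).
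3. We construct networks for $(r,g)\mapsto Q^*$ with logarithmic depth and quasi-polynomial size. We also construct networks with polynomial size and depth $O(\epsilon^{-\alpha})$, for any $\alpha>0$ (Theorem 4.3). No Cordes condition, entropy regularization or small-data assumption is imposed.
4. We show that the entropy bound is sharp, and that no linear decoder can match it (Propositions 5.1 and 5.2).

Several ingredients have precedents.

- Krylov–Safonov estimates for discrete schemes were developed by Kuo and Trudinger (1998) and Arroyo, Blanc and Parviainen (2023).
- Covering a set by repeatedly smoothing differences is a standard tool for attractors (Efendiev, Miranville and Zelik, 2000; Málek and Pražák, 2002). Using $\log(1/\epsilon)$ thin layers to obtain exponential accuracy is familiar for linear equations with rough coefficients (Bebendorf and Hackbusch, 2003; Babuška and Lipton, 2011).
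- Our decoder adapts determining nodes and nudging (Foias and Temam, 1984; Azouani, Olson and Titi, 2014).
- Solving later time intervals from guessed initial values goes back to Nievergelt (1964). Our tables are in the spirit of Ladner and Fischer (1980) and Arora (1998).

Section 2 fixes the model and the architecture. Section 3 studies the set of iterates, and Section 4 gives the depth theorem. Section 5 treats sharpness, and Section 6 concludes. Appendices A–F contain the remaining proofs.

## 2 Preliminaries

### 2.1 Continuous-Time Markov Decision Process

The state space is the torus $\mathcal S=\mathbb R^n/\mathbb Z^n$, with distance $|x-y|$ and closed balls $B(x,R)$. The action set $\mathcal A\subset\mathbb R^m$ is compact. The state follows
$$ds_t=h(t,s_t,a_t)\,dt+\sigma(t,s_t,a_t)\,dW_t .$$
The running reward is $r$, the terminal reward is $g$, and the discount rate is $\lambda>0$. The horizon is $T=N\delta$, and actions are constant between the decision times $t_k=T-k\delta$. Thus $k$ counts steps backward from $T$.

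**Assumption 2.1 (Coefficients and Rewards).** The functions $h,\sigma$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $(t,s,a)$, and $\sigma\sigma^\top\ge\nu I$ for some $\nu>0$. The pair $(r,g)$ belongs to the class $\mathcal R$ of $\Lambda$-Lipschitz rewards with $|r|\le\lambda$ and $|g|\le1$.

**Remark 2.2.** The reward bounds are a normalization. The changes from Qi (2025) are ellipticity and periodicity. The latter keeps the state space compact under nondegenerate noise. We freeze the data at $t=0$ for negative times, so every $k\ge1$ is meaningful. Unless indicated otherwise, constants $c,C$ and those in $O(\cdot)$ depend only on $n,\mathcal A,T,\lambda,\Lambda,\nu$. They never depend on $\delta$.

For the process started at $(t_k,s)$ with action $a$, put
$$r_k(s,a)=\mathbb E\int_{t_k}^{t_{k-1}}e^{-\lambda(t-t_k)}r(t,s_t,a)\,dt,\qquad P_k^av(s)=e^{-\lambda\delta}\,\mathbb E\,v(s_{t_{k-1}}).$$
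Define the Bellman operators on $C(\mathcal S)$ by
$$\mathcal T_kv=\max_{a\in\mathcal A}\{r_k(\cdot,a)+P_k^av\},\qquad \mathcal T_{i,k}=\mathcal T_k\cdots\mathcal T_{i+1}.$$
They are nonexpansive in the supremum norm $\|\cdot\|$ and preserve its unit ball $\mathbb B$. The optimal value and Q-functions are
$$V_k=\mathcal T_{0,k}g,\qquad Q^*(t_k,s,a)=r_k(s,a)+P_k^aV_{k-1}(s).\tag{1}$$
We write $V(t,s)$ for the value with unrestricted controls, which solves the HJB equation.

### 2.2 Estimates for Controlled Diffusions

We use four known facts. In the first three, the process is lifted to $\mathbb R^n$.

**(E1) Tails.** Under any control, $\mathbb P(|s_{t+\tau}-s_t|>R)\le Ce^{-cR^2/\tau}$ for $0<\tau\le T$. This is the exponential martingale inequality.

**(E2) Densities** (see Menozzi, Pesce and Zhang, 2021). Under a fixed action, the transition density $\mathfrak p(x,y)$ over a time $\tau\le T$ satisfies
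$$\mathfrak p(x,y)\ge c\tau^{-n/2}\quad\text{for }|x-y|^2\le\tau,\qquad \int|\nabla_x\mathfrak p(x,y)|\,dy\le C\tau^{-1/2}.$$

**(E3) Hitting estimate** (Krylov and Safonov, 1979; for general Itô processes, see the section on time spent in space-time sets in Krylov, 2026). There are $R_*,c_*>0$ with the following property. Let $R\le R_*$, and let $\Gamma$ be a compact subset of
$$(\bar t+R^2/2,\ \bar t+R^2)\times\{y:|y-z|<R\}\tag{2}$$
that has at least one third of its volume. Start the process in $[\bar t,\bar t+R^2/4]\times B(z,R/2)$, under any control. With probability at least $c_*$, the pair $(t,s_t)$ hits $\Gamma$ before $|s_t-z|$ reaches $R$.

**(E4) Holding actions** (Jakobsen, Picarelli and Reisinger, 2019). We have $\|V_k-V(t_k,\cdot)\|\le C\delta^{1/4}$ for $0\le k\le N$. Moreover, $V$ is Lipschitz in $s$ and $\frac12$-Hölder in $t$, with constant $C$ (Krylov, 1980).

### 2.3 Deep Q-Network Architecture

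For a single fixed problem, one block can simply store $Q^*$. Depth becomes a meaningful resource when the rewards are inputs. We therefore fix the dynamics and consider *operator networks*
$$\hat Q[r,g]=\mathcal D\big(\mathcal N(\mathcal E(r,g))\big).$$
As in Qi (2025), the encoder $\mathcal E$ takes finitely many point values. The decoder $\mathcal D$ forms a linear combination of fixed functions of $(t,s,a)$. The map $\mathcal N$ is a feed-forward ReLU network with skip connections. Its *depth* counts all layers, and its *size* counts all neurons, including inputs and outputs. The *error* of the network is
$$\sup_{(r,g)\in\mathcal R}\ \max_{1\le k\le N}\ \sup_{s,a}\ \big|\hat Q[r,g](t_k,s,a)-Q^*(t_k,s,a)\big| .$$

## 3 Regularity of Differences and the Intrinsic Dimension of the Iterates

The maximum over actions limits the smoothness of a single iterate. In the difference of two iterates, however, the rewards drop out of the estimates. What remains is a weak regularity bound proportional to the size of the difference, and such a bound can be applied repeatedly. We state it with the weighted norm
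$$\|f\|_{z,\rho}=\sup_y e^{-|y-z|/\rho}|f(y)|\le\|f\|.$$

**Lemma 3.1 (Locality and Smoothing of Differences).** Let Assumption 2.1 hold. For $u,v\in C(\mathcal S)$, $i\ge0$ and $1\le q\le N$, set $\rho=\sqrt{q\delta}$ and $w=\mathcal T_{i,i+q}u-\mathcal T_{i,i+q}v$.

(a) For all $x$ and $R>0$,
$$|w(x)|\le\sup_{B(x,R)}|u-v|+Ce^{-cR^2/\rho^2}\|u-v\|.$$

(b) For each $\theta\in(0,1)$ there are $\kappa\in(0,1)$ and $q_*\in\mathbb N$, depending only on $\theta$ and the constants of Remark 2.2, such that $q\ge q_*$ implies
$$|w(x)-w(z)|\le\theta\,\|u-v\|_{z,\rho}\qquad\text{whenever }|x-z|\le\kappa\rho .$$

*Proof.* See Appendix A. ∎

Fix the dynamics and $r$, and let $\mathcal K_k=\mathcal T_{0,k}\mathbb B$. This is the set of all $k$-th iterates, with no regularity imposed on the continuous terminal datum. Let $\mathsf N(\epsilon,\mathcal K)$ be the least number of sets of diameter at most $\epsilon$ that cover $\mathcal K$.

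**Theorem 3.2 (Intrinsic Dimension of Iterates).** Let Assumption 2.1 hold, let $0<\epsilon<1/2$, and suppose $C\log(1/\epsilon)\le k\le N$. Put $\tau=k\delta$. There is an integer
$$M\le C\,\tau^{-n/2}\log^{1+n/2}(1/\epsilon)$$
with the following properties.

(a) $\log_2\mathsf N(\epsilon,\mathcal K_k)\le2M$.

(b) There are $M$ points $(j,x)\in\{1,\dots,k\}\times\mathcal S$ and a nonlinear decoder such that, for every $g\in\mathbb B$, samples of $V_j(x)$ with errors at most $\beta$ are decoded to within $\epsilon+2\beta$ of $V_k$.

*Proof.* Take $\theta=1/4$ in Lemma 3.1(b). Put $p=\lceil\log_2(2/\epsilon)\rceil$, $q=\lfloor k/p\rfloor\ge q_*$ and $\rho=\sqrt{q\delta}$. Let $k_j=k-(p-j)q$ for $0\le j\le p$. Choose a uniform grid $Z$ with cells of diameter at most $\kappa\rho$ and with $|Z|\le C(p/\tau)^{n/2}$. Set $M=p|Z|$.

(a) Consider a subset of $\mathcal K_{k_{j-1}}$ of diameter at most $D$. After $q$ further steps, its values at any node lie in an interval of length $D$. Divide each such interval into quarters. This splits the image into at most $4^{|Z|}$ classes. Two members of a class differ by at most $D/4$ on $Z$, and hence by at most $D/2$ everywhere, by Lemma 3.1(b). Starting from $D=2$ and repeating $p$ times gives $4^M$ sets of diameter at most $\epsilon$.

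(b) Let $\mathcal E_Z$ and $\mathcal D_Z$ denote sampling and multilinear interpolation on $Z$. Given $y_j$ within $\beta$ of $\mathcal E_ZV_{k_j}$, define the residual recursion
$$v_0=0,\qquad \tilde v_j=\mathcal T_{k_{j-1},k_j}v_{j-1},\qquad v_j=\tilde v_j+\mathcal D_Z(y_j-\mathcal E_Z\tilde v_j).$$
With $w=V_{k_j}-\tilde v_j$, we have
$$V_{k_j}-v_j=(w-\mathcal D_Z\mathcal E_Zw)+\mathcal D_Z(\mathcal E_ZV_{k_j}-y_j).$$
Lemma 3.1(b) gives $\|V_{k_j}-v_j\|\le\frac14\|V_{k_{j-1}}-v_{j-1}\|+\beta$. Therefore $\|V_k-v_p\|\le4^{-p}+2\beta$. ∎

By (1), the restriction of $Q^*$ to all decision times before $T-\tau$ is a nonexpansive image of $V_k$. Both conclusions therefore hold for that restriction, and the action dimension does not enter the exponent. For fixed $\tau$, the hypothesis on $k$ allows accuracies down to $e^{-c\tau/\delta}$.

## 4 Approximation with Logarithmic Depth

We first replace the problem by a finite one. Fix an integer $p\ge C+\log_2N$, and set
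$$\eta=2^{-p},\qquad\gamma=\eta^3,\qquad\mathbb F=\gamma\mathbb Z\cap[-1,1].$$
Let $G\subset\mathcal S$ be the uniform grid of mesh $\gamma^2$, with multilinear hat functions $\varphi_y$ and interpolation $\mathcal D_G$. Let $\mathcal A_G\subset\mathcal A$ be a minimal $\gamma^3$-net. These sets all have $2^{O(p)}$ elements.

*Rounded data* for $(r,g)\in\mathcal R$ are any numbers $\hat r_k(x,a),\hat g(x)\in\mathbb F$ within $2\gamma$ of $r_k(x,a),g(x)$, for $x\in G$ and $a\in\mathcal A_G$. Let $\hat P^a_k(x,y)$ be $P_k^a\varphi_y(x)$ rounded to a multiple of $\gamma/|G|$. For $U\in\mathbb F^G$, define
$$\hat{\mathcal T}_kU(x)=\max_{a\in\mathcal A_G}\Big[\hat r_k(x,a)+\sum_{y\in G}\hat P_k^a(x,y)U(y)\Big]_{\mathbb F},$$
where $[\cdot]_{\mathbb F}$ rounds to a nearest element of $\mathbb F$. A *trajectory starting at $i$* is a sequence $(u_k)_{k\ge i}$ in $\mathbb F^G$ with $u_k=\hat{\mathcal T}_ku_{k-1}$ for $k>i$. For grid functions, balls and norms are taken within $G$.

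**Lemma 4.1 (Finite Bellman Recursion).** Let $u,v$ be trajectories for the same rounded data, both defined at step $i$. Let $w=u-v$ and $0\le k-i\le\ell\le N$.

(a) $\|\mathcal D_Gu_k-\mathcal T_{i,k}\mathcal D_Gu_i\|\le\eta/4$.

(b) For all $x\in G$ and $R>0$,
$$|w_k(x)|\le\max_{B(x,R)}|w_i|+Ce^{-cR^2/(\ell\delta)}\|w_i\|+\eta.$$
In particular, $\|w_k\|\le\|w_i\|+\eta$.

(c) For each $\theta\in(0,1)$ there are $\kappa\in(0,1)$ and $q_*$, with the same dependence as in Lemma 3.1, such that for $q_*\le q\le N$ and $\rho=\sqrt{q\delta}$,
$$|w_{i+q}(x)-w_{i+q}(z)|\le\theta\|w_i\|_{z,\rho}+\eta\qquad\text{whenever }|x-z|\le\kappa\rho .$$

*Proof.* See Appendix B. ∎

**Lemma 4.2 (From Rounded Data to Operator Networks).** Let $\eta\le c\epsilon$. Suppose that a ReLU network of depth $L$ and size $S$ maps all rounded data to within $\epsilon/4$ of the trajectory $(u_k)_{0\le k\le N}$ with $u_0=\hat g$. Then some operator network has error at most $\epsilon/2$, depth $L+O(1)$, and size polynomial in $S$ and $2^p$.

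*Proof.* See Appendix C. ∎

**Theorem 4.3 (Depth of DQNs under Elliptic Noise).** Let Assumption 2.1 hold and let $0<\epsilon<1/2$. For every $N\ge1$, with $\delta=T/N$, the following hold.

(a) There is an operator network with error at most $\epsilon$ and
$$\text{depth}\le C\log(1/\epsilon),\qquad\text{size}\le\exp\big(C\log^{n+2}(1/\epsilon)\big).$$

(b) For every $\alpha>0$, there is an operator network with error at most $\epsilon$ and
$$\text{depth}\le C_\alpha\,\epsilon^{-\alpha},\qquad\text{size}\le\epsilon^{-C_\alpha}.$$

The same bounds hold for the HJB solution operator $(r,g)\mapsto V$ on $[0,T]\times\mathcal S$.

*Proof.* By (1), (E1) and (E4), we have $|Q^*(t_k,s,a)-V(t_k,s)|\le C\delta^{1/4}$. Take $N'=\lceil C\epsilon^{-4}\rceil$ with $C$ large. A network with error $\epsilon/2$ for $N'$ steps, read at its nearest decision time, then approximates $V$ within $\epsilon$. It also approximates $Q^*$ within $\epsilon$ for every $N\ge N'$.

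It therefore suffices to obtain error $\epsilon/2$ when $N\le N'$. We take $p=O(\log(1/\epsilon))$, with a constant that may depend on $\alpha$ in (b). Appendices D and E construct the networks required by Lemma 4.2 for (a) and (b), respectively. ∎

The idea behind (a) is as follows. Once a trajectory has run for $\ell$ steps, polylogarithmically many bits determine its next $\ell$ steps near a given point. All possible local continuations can therefore be tabulated, for all time intervals at once, before the values entering those intervals are known. Tables for length $\ell$ yield tables for length $2\ell$ in a constant number of layers. Smoothing lets us prune the new tables to their previous size.

## 5 Sharpness and the Curse of Dimensionality

### 5.1 Optimality of the Entropy Bound

Theorem 3.2(a) says that controlling the drift and volatility cannot make the entropy exceed its order for Brownian motion. That order is attained in both $\tau$ and $\epsilon$.

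**Proposition 5.1.** If $h=0$, $\sigma=I$ and $r=0$, then for all sufficiently small $\epsilon$ and all $\tau=k\delta\in(0,T]$,
$$\log\mathsf N(\epsilon,\mathcal K_k)\ge c\,\tau^{-n/2}\log^{1+n/2}(1/\epsilon).$$

*Proof.* See Appendix F. ∎

Some nondegeneracy is necessary. If $h=\sigma=0$ and $r=0$, then $\mathcal T_{0,k}$ is multiplication by $e^{-\lambda\tau}$, and even Lipschitz terminal rewards produce entropy of order $\epsilon^{-n}$.

### 5.2 Linear Decoders

Sparse grids, spectral expansions and fixed feature maps are among the remedies for the curse of dimensionality suggested by Qi (2025). Each decodes into a fixed linear space. None can match Theorem 3.2(b), even in a one-dimensional problem with analytic coefficients.

**Proposition 5.2.** Let $n=1$, $\mathcal A=[-1,1]$, $h=a$, $\sigma=1$ and $r=0$. Let $\epsilon$ be sufficiently small, $\delta\le\epsilon^4$ and $k\le N$. Every linear space that approximates all of $\mathcal K_k$ within $\epsilon$ has dimension at least $c\epsilon^{-2/7}$.

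*Proof.* See Appendix F. ∎

For this problem and fixed $\tau>0$, the nonlinear decoder needs only $O(\log^{3/2}(1/\epsilon))$ samples. The small intrinsic dimension is thus not a consequence of hidden smoothness of the individual iterates.

## 6 Conclusion and Contributions

Under uniformly elliptic noise, network depth need not follow the number of Bellman iterations. The main conclusions are:

1. **Intrinsic dimension.** The iterates have at most the entropy of the heat flow, up to a constant, and are stably determined by polylogarithmically many samples.
2. **Depth.** A constant number of layers can double the number of Bellman steps performed. This gives logarithmic depth at quasi-polynomial size. At polynomial size, the depth can be any positive power of $1/\epsilon$.
3. **Nonlinear decoding.** The small set of iterates need not be close to any linear space of comparable dimension.

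These are representation results in fixed dimension. Their constants come from the Krylov–Safonov estimate and can be very large, and we make no claim about training. We prove no lower bound on depth. Whether polylogarithmic depth and polynomial size can be achieved together remains open.

## Appendix A. Proof of Lemma 3.1 (Locality and Smoothing)

Comparing the two maxima gives
$$\min_aP_k^a(u-v)\le\mathcal T_ku-\mathcal T_kv\le\max_aP_k^a(u-v).\tag{3}$$
The expressions being optimized are continuous in $(s,a)$, so extremizers can be chosen measurably.

**Part (a).** Iterating (3) gives
$$|w(x)|\le\sup\mathbb E\,|u-v|(s_{t_i}),\tag{4}$$
where the supremum is over policies started at $(t_{i+q},x)$. Split the expectation according to whether $s_{t_i}\in B(x,R)$, and use (E1).

**Part (b).** We first prove the estimate with the unweighted norm.

**Step 1: A supermartingale.** Lift to $\mathbb R^n$, assume $u\ne v$, and put $\bar t=t_{i+q}$. At the decision times in $[\bar t,\bar t+\rho^2]$, define
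$$f(t_k,\cdot)=e^{\lambda(k-i)\delta}\,\frac{\mathcal T_{i,k}u-\mathcal T_{i,k}v}{\|u-v\|}.$$
Then $|f|\le1$. By (3), some feedback policy makes $f(t,s_t)$ a supermartingale along the decision times. Another policy does the same for $-f$.

Let $\omega(R)$ be the oscillation of $f$ over decision times in $[\bar t,\bar t+R^2]$ and points of $B(z,R)$.

**Step 2: Decay of oscillation.** Put $\rho'=\min(R_*,\rho)$, so that $\rho'\ge c\rho$. We claim that
$$\omega(R/2)\le(1-c)\,\omega(2R)+C\delta/R^2\qquad\text{for }\sqrt\delta\le R\le\rho'/2.\tag{5}$$

Let $f_-,f_+$ be the extreme values that define $\omega(2R)$, and let $f_0$ be their midpoint. Write $t^+$ for the first decision time at or after $t$. If $t$ is not a decision time, call $(t,y)$ *high* when $f(t^+,\cdot)\ge f_0$ on at least half of $B(y,\sqrt{t^+-t})$.

After replacing $f$ by $-f$ if necessary, the high points fill at least half of the cylinder (2). Choose a compact set $\Gamma$ of high points that fills at least a third of it.

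Start the supermartingale policy at a decision time $t\in[\bar t,\bar t+R^2/4]$ and a point $x\in B(z,R/2)$. Let $\zeta$ be the first time at which the process hits $\Gamma$, its distance from $z$ reaches $R$, or the time reaches $\bar t+R^2$. Then $\zeta^+\le\bar t+4R^2$ is a stopping time along the decision times. Hence
$$f(t,x)\ge\mathbb E f(\zeta^+,s_{\zeta^+}).$$

By (E3), the process stops in $\Gamma$ with probability at least $c_*$. In that case its action stays fixed until $\zeta^+$. The strong Markov property and (E2) therefore show that the event $H=\{f(\zeta^+,s_{\zeta^+})\ge f_0\}$ has probability at least $c$.

By Chebyshev's inequality, the event $F=\{|s_{\zeta^+}-s_\zeta|>R\}$ has probability at most $C\delta/R^2$. Outside $F$, the endpoint lies in $B(z,2R)$. Thus, pointwise,
$$f(\zeta^+,s_{\zeta^+})\ge f_-+\tfrac12\omega(2R)\mathbf 1_H-2\cdot\mathbf 1_F .$$
Taking expectations and using $f(t,x)\le f_+$ proves (5).

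**Step 3: Iteration.** For $q\ge C16^J$, applying (5) at $J$ successive scales gives
$$\omega(4^{-J}\rho')\le2(1-c)^J+C16^J/q .$$
Choose $J$ and then $q_*$ to make the right side at most $\theta$. Since $w=e^{-\lambda q\delta}\|u-v\|f(\bar t,\cdot)$, this proves (b) with $\|u-v\|$ in place of $\|u-v\|_{z,\rho}$.

**Step 4: Inserting the weight.** Put $D=\|u-v\|_{z,\rho}$. For $b\ge1$, take a continuous $\chi:\mathcal S\to[0,1]$ that equals $1$ on $B(z,b\rho)$ and vanishes outside $B(z,(b+1)\rho)$. Set $v'=v+\chi(u-v)$. Then
$$\|v'-v\|\le e^{b+1}D,\qquad|u-v'|(y)\le De^{-b}e^{2|y-z|/\rho}.$$
By (4) and (E1), we have $|\mathcal T_{i,i+q}u-\mathcal T_{i,i+q}v'|\le CDe^{-b}$ on $B(z,\rho)$. Choose $b$ with $2Ce^{-b}\le\theta/2$. Apply Step 3 to $v',v$ with tolerance $\theta e^{-b-1}/2$, and add the two bounds. ∎

## Appendix B. Proof of Lemma 4.1 (Finite Bellman Recursion)

**Part (a).** For $U\in\mathbb F^G$, the function
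$$H_kU(s,a)=r_k(s,a)+P_k^a\mathcal D_GU(s)\tag{6}$$
takes values in $[-1,1]$. By (E2), it is $C\delta^{-1/2}$-Lipschitz in $s$. Since $\mathcal D_GU$ is $C\gamma^{-2}$-Lipschitz, the usual stability estimate for SDEs shows that $H_kU$ is $C\gamma^{-2}$-Lipschitz in $a$.

Consequently $H_kU$ varies by at most $C\gamma$ over a grid cell and over action distances of order $\gamma^3$. The roundings contribute a further $C\gamma$, so
$$\|\mathcal D_G\hat{\mathcal T}_kU-\mathcal T_k\mathcal D_GU\|\le C\gamma .$$
By nonexpansiveness, the error over at most $N$ steps is at most $CN\gamma\le\eta/4$.

**Part (b).** If $R\ge\sqrt\delta$, the cells have diameter at most $R/2$. Apply Lemma 3.1(a), with radius $R/2$, to $\mathcal D_Gu_i$ and $\mathcal D_Gv_i$, and use part (a) twice. For $R<\sqrt\delta$, the bound follows from nonexpansiveness after enlarging $C$.

**Part (c).** The cells are small enough that $\|\mathcal D_Gw_i\|_{z,\rho}\le2\|w_i\|_{z,\rho}$. Apply Lemma 3.1(b) with $\theta/2$, and use part (a) four times. ∎

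## Appendix C. Proof of Lemma 4.2 (Realization by ReLU Networks)

**Step 1: Exact operations on rounded numbers.** We first record the operations used in Appendices D and E. The numbers there are bounded multiples of $\gamma_1=\gamma^2/|G|$. For such numbers $x,y$ and for bits $b,b_l$,
$$\mathbf 1_{x\ge y}=\Big(\frac{x-y}{\gamma_1}+1\Big)_+-\Big(\frac{x-y}{\gamma_1}\Big)_+,\qquad\bigvee_lb_l=1-\Big(1-\sum_lb_l\Big)_+,$$
and
$$bx=(x-B+Bb)_+-(-x-B+Bb)_+\qquad\text{if }|x|\le B.$$

All pairwise comparisons in a list can be made at once. A constant number of layers therefore suffices to round a number, take a maximum, select the first minimizer, or select the first entry that passes a test. The size is polynomial in the list length and $2^p$. In particular, one application of $\hat{\mathcal T}_k$ has constant depth and size $2^{O(p)}$. A list of variable length is stored in a fixed number of slots, each with an occupancy bit.

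**Step 2: Rounding real inputs.** Sample $g$ on $G$. Sample $r$ at $2^{O(p)}$ points, so densely that an interpolant formed with a partition of unity has error at most $\gamma$. One linear layer then gives numbers $y_1,\dots,y_{M'}\in[-1,1]$ within $\gamma$ of the required $r_k(x,a)$ and $g(x)$. Here $M'\le S$.

Rounding is discontinuous, so we use shifted copies, a device related to that of Lu et al. (2021). Let $I=\lceil16M'/\epsilon\rceil$. Let $\psi$ be a continuous piecewise linear function with $O(1/\gamma)$ pieces that equals $\gamma\lfloor y/\gamma\rfloor$ on $[-1,1+\gamma)$, except on the intervals $(j\gamma-\gamma/I,j\gamma)$.

Run $I$ copies of the given network, feeding $\psi(y_l+b\gamma/I)$ to copy $b\in\{0,\dots,I-1\}$. Each coordinate falls in an exceptional interval for at most one $b$. Thus all but $M'$ copies receive valid rounded data.

Clip the outputs to $[-1,1]$ and average them. The exceptional copies contribute an error of at most $2M'/I\le\epsilon/8$. By Lemma 4.1(a), the average $\hat V_k$ satisfies
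$$\|\mathcal D_G\hat V_k-V_k\|\le\epsilon/4+\epsilon/8+\eta .$$

**Step 3: Decoding.** A last linear layer evaluates (6) at $U=\hat V_{k-1}$ on $G\times\mathcal A_G$, with the numbers $y_l$ in place of $r_k$. Decode by interpolation in $s$ and by a partition of unity of scale $\gamma^3$ in $a$. The Lipschitz bounds for (6) hold for every $U\in[-1,1]^G$, so these operations add at most $C\gamma$. By (1), the total error is at most $\epsilon/2$. ∎

## Appendix D. Proof of Theorem 4.3(a) (Logarithmic Depth)

Take $\kappa,q_*$ from Lemma 4.1(c) with $\theta=1/2$. Define
$$q_j=2^jq_*,\qquad\ell_j=pq_j,\qquad\rho_j=\sqrt{q_j\delta},\qquad R_j=C_1p\rho_j,\qquad\eta_j=2^{8j+3}\eta .$$
If $N\le\ell_0$, direct iteration already has depth $O(p)$. Otherwise let $J$ be the least index with $\ell_J\ge N$, so that $\ell_J<2N$. We use levels $0\le j<J$. At level $j$, the index $i$ ranges over the positive multiples of $\ell_j$ with $i+\ell_j\le\ell_J$.

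Since $R_j^2/(\ell_j\delta)=C_1^2p$, Lemma 4.1(b) allows us to fix $C_1\ge2$ so that any two trajectories satisfy
$$|u_k(x)-v_k(x)|\le\max_{B(x,R_j)}|u_i-v_i|+2\eta\qquad(i\le k\le i+\ell_j).\tag{7}$$
We write $\Pi$ for clipping to $[-1,1]$.

**Step 1: Short codes determine a trajectory locally.** Let $Z_j$ be a maximal $\kappa\rho_j$-separated subset of $G$. For $x\in G$, let $\bar x\in Z_j$ be a nearest node. For $z\in G$, define the sensor set
$$\Sigma_j(i,z)=\{i-\ell_j+bq_j:1\le b\le p\}\times\big(Z_j\cap B(z,5R_j)\big).$$
It has $O(p^{n+1})$ points. A *code* is a map from this set to $\mathbb F$. The number of codes is therefore at most
$$S_*=2^{O(p^{n+2})},$$
uniformly in the level.

Given a code $\xi$, write $\xi_b$ for its $b$-th time slice, extended by zero to the other nodes. Start from $v_0=0$ at step $i-\ell_j$. For $b=1,\dots,p$, obtain $\tilde v_b$ from $v_{b-1}$ by the next $q_j$ Bellman steps, and set
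$$v_b(x)=\Pi\big(\tilde v_b(x)+\xi_b(\bar x)-\tilde v_b(\bar x)\big).$$
Write $\operatorname{Dec}(\xi)=v_p\in\mathbb F^G$. We claim that if a trajectory $u$ starts no later than $i-\ell_j$ and is within $\beta$ of $\xi$ at the sensors, then
$$|\operatorname{Dec}(\xi)-u_i|\le2\beta+3\eta\qquad\text{on }B(z,4R_j).\tag{8}$$

Fix $x_0$ in that ball. Put $d_b=u_{i-\ell_j+bq_j}-v_b$ and $E_b=\|d_b\|_{x_0,\rho_j}$. If $|x-x_0|\le p\rho_j$, then $\bar x\in B(z,5R_j)$, and Lemma 4.1(c) gives
$$|d_b(x)|\le\beta+\eta+\tfrac12\|d_{b-1}\|_{x,\rho_j}\le\beta+\eta+\tfrac12e^{|x-x_0|/\rho_j}E_{b-1}.$$
At every other point the weighted error is at most $2e^{-p}\le\eta$. Hence $E_b\le\beta+\eta+E_{b-1}/2$. Since $E_0\le1$, we obtain $|d_p(x_0)|\le E_p\le2\beta+3\eta$, which is (8).

**Step 2: Tables.** A *patch* of level $j$ at step $i$ is an $\mathbb F$-valued array on $[i,i+\ell_j]\times G$. It *fits* a trajectory at $z$ if the two differ by at most $\eta_j$ on $[i,i+\ell_j]\times B(z,R_j)$. The network will compute tables $\mathcal L_j(i,z)$, each holding at most $S_*$ patches, with two properties:

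- **(T1)** Every patch in the table fits some trajectory at $z$.
- **(T2)** Every trajectory that starts no later than $i-\ell_j$ is fitted at $z$ by some patch in the table.

At level $0$, compute $\operatorname{Dec}(\xi)$ for every code on $\Sigma_0(i,z)$ in parallel, and continue each result for $\ell_0$ steps. These patches are exact trajectories, so (T1) holds. For (T2), take the trajectory's own sensor values as the code. Then (8) and (7) give an error of at most $5\eta\le\eta_0$.

This stage has depth $O(\ell_0)=O(p)$. At higher levels, $\operatorname{Dec}$ is used only in the analysis.

**Step 3: Advancing $\ell_j$ steps in constant depth.** Suppose the tables of level $j$ are available. The *lookup* of $Y\in\mathbb F^G$ at step $i$ is defined as follows. For each $x$, select the first patch $U\in\mathcal L_j(i,x)$ that minimizes
$$\max_{B(x,R_j)}|U_i-Y| .$$
Call the minimum the *mismatch* $\mu(x)$, and output $U_k(x)$ for $i<k\le i+\ell_j$.

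Suppose that a trajectory $u$ satisfies $|Y-u_i|\le\beta$ on $B(x,R_j)$. By (T1), the selected patch fits a trajectory $u'$, and then $|u'_i-u_i|\le\eta_j+\mu(x)+\beta$ on that ball. By (7),
$$|U_k(x)-u_k(x)|\le\beta+\mu(x)+3\eta_j.\tag{9}$$
If $u$ starts no later than $i-\ell_j$, then (T2) also gives
$$\mu(x)\le\beta+\eta_j.\tag{10}$$

**Step 4: Doubling the length.** We construct $\mathcal L_{j+1}(i,z)$ from the tables of level $j$. Take a maximal $R_j$-separated set of centers $y$ in $B(z,8R_j)$. There are $O(1)$ of them. For every choice of one patch from each table $\mathcal L_j(i-\ell_j,y)$, form a *candidate* in three steps.

1. For $x\in B(z,8R_j)$, let $Y(x)$ be the initial value at $x$ of the patch chosen for the nearest center. Put $Y=0$ elsewhere.
2. Starting from $Y$, perform successive lookups at steps $i-\ell_j$, $i$ and $i+\ell_j$. This gives an array on $[i-\ell_j,i+2\ell_j]\times G$.
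3. Accept the candidate if, for $b=1,2,3$, the $b$-th lookup has mismatch at most $17\eta_j$ throughout $B(z,(8-b)R_j)$.

For each code on $\Sigma_j(i,z)$, retain the first accepted candidate with those sensor values, if there is one. The restrictions of the retained candidates to $[i,i+2\ell_j]$ form $\mathcal L_{j+1}(i,z)$. This table has at most $S_*$ entries.

*Verification of (T1).* Apply (9) three times. An accepted candidate is within $60\eta_j$ of the exact trajectory from $Y$, throughout $[i-\ell_j,i+2\ell_j]\times B(z,5R_j)$. This suffices because $R_{j+1}\le2R_j$ and $60\eta_j\le\eta_{j+1}$.

*Verification of (T2).* Let $u$ start no later than $i-2\ell_j$. By (T2) at level $j$, some choice of patches gives $|Y-u_{i-\ell_j}|\le\eta_j$ on $B(z,8R_j)$. On the three shrinking balls, (9) and (10) bound the successive mismatches by $2\eta_j,7\eta_j,17\eta_j$ and the successive errors by $6\eta_j,16\eta_j,36\eta_j$. This candidate is therefore accepted. Let $\xi$ be its code.

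Let $U'$ be the retained candidate with code $\xi$, and let $u'$ be the exact trajectory from its initial slice. At the sensors, $u$ is within $36\eta_j$ of $\xi$, and $u'$ is within $60\eta_j$ of $\xi$. Applying (8) to both gives
$$|u_i-u'_i|\le192\eta_j+6\eta\qquad\text{on }B(z,4R_j).$$
Now apply (7) twice and add the distance from $U'$ to $u'$. On $[i,i+2\ell_j]\times B(z,2R_j)$,
$$|U'-u|\le252\eta_j+10\eta\le256\eta_j=\eta_{j+1}.$$
This proves (T2).

**Step 5: Evaluation and cost.** Starting from $\hat g$, perform $\ell_0$ exact steps. Then, for $j=0,\dots,J-1$, use one lookup of level $j$ to advance from step $\ell_j$ to step $2\ell_j$.

The true trajectory starts at $0$, so (10) applies at every level. The errors satisfy $\beta_0=0$ and $\beta_{j+1}\le2\beta_j+4\eta_j$, and hence $\beta_j\le\eta_j$. The final error is at most
$$\eta_J\le8(2N)^8\,2^{-p}.$$
Since $N\le C\epsilon^{-4}$, this is at most $\epsilon/4$ for some $p=O(\log(1/\epsilon))$.

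Each level has $2^{O(p)}$ tables, and each table has $S_*^{O(1)}$ candidates. By Step 1 of Appendix C, all tables of one level are computed from those of the preceding level in constant depth and size $2^{O(p^{n+2})}$. The total depth is $O(p+J)=O(p)$, and the total size is $2^{O(p^{n+2})}$. Lemma 4.2 completes the proof. ∎

## Appendix E. Proof of Theorem 4.3(b) (Polynomial Size)

Here we guess only a coarse correction to an existing approximation. A bounded number of guesses then suffices at each scale.

Fix an integer $K\ge24$ and put $\theta=1/(24K)$. Take the corresponding $\kappa,q_*$ from Lemma 4.1(c). In this appendix, set
$$\ell_j=K^jq_*,\qquad\eta_j=\theta^{-j}\eta,$$
and let $J$ be the least index with $\ell_J\ge N$.

For $j\le J$ we construct a *refiner* of level $j$, whose fixed parameters are a step $i$ and an error bound $A$. Its input is an $\mathbb F$-valued array $U$ on $[i,i+\ell_j]\times G$ that is within $A$ of the trajectory $u$ with $u_i=U_i$. Its output has the same initial slice and is within $\max(A/2,\eta_j)$ of $u$. We may assume $A\le2$.

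At level $0$, perform $q_*$ exact steps. At level $j+1$, return $U$ if $A\le\eta_{j+1}$. Otherwise $\eta\le\eta_j\le\theta A$. In this case $b=\lceil\log_2(7/\theta)\rceil$ successive refiners of level $j$ reduce an error of $7A$ to $\theta A$. We call this a *solve*. Divide the interval into $K$ pieces $[i_l,i_{l+1}]$, where $i_l=i+l\ell_j$.

Put $\rho=\sqrt{\ell_j\delta}$. Choose $R=C_K\rho$ so that the coefficient of $\|w_i\|$ in Lemma 4.1(b), with $\ell=\ell_j$, is at most $\theta$. Let $Z$ be a maximal $\kappa\rho$-separated subset of $G$, and let $\bar x$ denote a nearest node.

**Step 1: Make the error slowly varying.** On all pieces in parallel, solve from $U_{i_l}$, using $U$ as the initial approximation. By Lemma 4.1(b), the error of this approximation is at most $2A+\eta\le7A$. Let $F_{l+1}$ be the final slice of the result.

For $l\ge1$, Lemma 4.1(b) and (c) show that $d_l=u_{i_l}-F_l$ satisfies
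$$\|d_l\|\le2A,\qquad|d_l(x)-d_l(\bar x)|\le\theta A+\eta+2\theta A\le4\theta A.\tag{11}$$

**Step 2: Try every local correction.** Color $Z$ greedily with $C_K$ colors so that distinct nodes within distance $2(R+\rho)$ have different colors. Choose a set $\mathbb G\subset\gamma\mathbb Z\cap[-3A,3A]$ with at most $C_K$ elements that is $\theta A$-dense in $[-3A,3A]$.

A *pattern* is a map $\phi:G\to\mathbb G$ whose value at $x$ depends only on the color of $\bar x$. The number of patterns is bounded by a constant $C_K$.

For every $l\ge1$ and every pattern, in parallel, solve on piece $l$ from $\Pi(F_l+\phi)$. By (11), this slice is within $5A$ of $u_{i_l}$. The array $U$, with its first slice on that piece replaced, is therefore an initial approximation with error at most $6A+\eta\le7A$.

**Step 3: Select the correct guesses.** On the first piece, let the output $U'$ be the result of Step 1. Its error is at most $\theta A$. Suppose that $U'$ has been defined up to $i_l$ with error $\beta_l\le12l\theta A\le A/2$.

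Let $\psi(x)$ be a nearest element of $\mathbb G$ to $(U'_{i_l}-F_l)(\bar x)$, a number in $[-3A,3A]$. By (11),
$$\|\Pi(F_l+\psi)-u_{i_l}\|\le\beta_l+5\theta A .$$
For each $x$, the distinct nodes $\bar y$ with $y\in B(x,R)$ have distinct colors. Some pattern therefore agrees with $\psi$ on $B(x,R)$. Define $U'_k(x)$, for $i_l<k\le i_{l+1}$, from the solve for the first such pattern. By Lemma 4.1(b), its error is at most
$$(\beta_l+5\theta A)+\theta\cdot5A+\eta+\theta A\le\beta_l+12\theta A .$$
After $K$ pieces the error is at most $12K\theta A=A/2$, as required.

**Step 4: Cost.** By Step 1 of Appendix C, the depths $L_j$ and sizes $S_j$ of the refiners satisfy
$$L_{j+1}\le2bL_j+C_K,\qquad S_{j+1}\le C_K\big(S_j+2^{O(p)}\big).$$
Since $J\le1+\log_KN$, we obtain
$$L_J\le C_KN^{\log(2b)/\log K},\qquad S_J\le(2N)^{C_K}2^{O(p)},\qquad\eta_J\le K^2N^2\eta .$$
We have $b=O(\log K)$, so we can choose $K$ with $\log(2b)/\log K\le\alpha/8$. Then choose $p=O_\alpha(\log(1/\epsilon))$ so that $\eta_J\le\epsilon/4$.

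Start from the array whose first slice is $\hat g$ and whose other slices vanish. Its error is at most $1$, so $\lceil\log_2(4/\epsilon)\rceil$ refiners of level $J$ reduce it to $\epsilon/4$. Since $N\le C\epsilon^{-4}$, the depth is $O_\alpha(\epsilon^{-\alpha/2}\log(1/\epsilon))$ and the size is at most $\epsilon^{-C_\alpha}$. Lemma 4.2 completes the proof. ∎

## Appendix F. Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** We use the standard volume comparison. Let $E$ be the space of real trigonometric polynomials whose frequencies $\xi\in\mathbb Z^n$ satisfy $2\pi^2\tau|\xi|^2\le\frac14\ln(1/\epsilon)$. Its dimension satisfies $D\ge c(\ln(1/\epsilon)/\tau)^{n/2}$.

The operator $\mathcal T_{0,k}$ acts diagonally on $E$, with eigenvalues at least $e^{-\lambda T}\epsilon^{1/4}$. A subset of $E$ of diameter at most $\epsilon$ lies in a translate of $\epsilon(\mathbb B\cap E)$. Comparing volumes in $E$ gives
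$$\mathsf N(\epsilon,\mathcal K_k)\ge\big(e^{-\lambda T}\epsilon^{-3/4}\big)^D .$$
Taking logarithms proves the claim. ∎

**Proof of Proposition 5.2.** Put $\mu=(1+4\pi^2)/2$. Define an even periodic function $\phi$ by
$$\phi(0)=\pi/\mu,\qquad\phi'(x)=-e^{|x|}\sin(2\pi x)\quad\text{for }|x|\le\tfrac12 .$$
Then $\phi\in C^2(\mathcal S)$ and $\|\phi\|\le1$. On $(0,\frac12)$, the derivative of $\frac12\phi''-\phi'+\mu\phi$ vanishes, and so does its value at $0$. By symmetry, $\frac12\phi''+|\phi'|=-\mu\phi$ everywhere. The HJB solution with terminal reward $\phi(\cdot-y)$ is therefore
$$V(T-\tau,\cdot)=e^{-(\lambda+\mu)\tau}\phi(\cdot-y).$$

For $j\ge1$,
$$\int_0^{1/2}e^x\sin(2\pi x)\sin(2\pi jx)\,dx=\frac{(-1)^{j+1}\sqrt e-1}{2}\left(\frac1{1+4\pi^2(j-1)^2}-\frac1{1+4\pi^2(j+1)^2}\right).$$
The right side has absolute value at least $cj^{-3}$, so the Fourier coefficients satisfy $|\hat\phi(j)|\ge cj^{-4}$.

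Let $E$ be a space of dimension $M\ge1$, and let $P_E$ be the $L^2$ projection onto its complexification. With $e_j(x)=e^{2\pi\mathrm ijx}$, we have $\sum_j\|P_Ee_j\|_2^2=M$. Averaging over translates gives
$$\int_0^1\operatorname{dist}_{L^2}\big(\phi(\cdot-y),E\big)^2dy=\sum_j|\hat\phi(j)|^2\big(1-\|P_Ee_j\|_2^2\big)\ge cM^{-8}\sum_{j=1}^{2M}\big(1-\|P_Ee_j\|_2^2\big)\ge cM^{-7}.$$
If $E$ approximates $\mathcal K_k$ within $\epsilon$, then (E4) implies $cM^{-7/2}\le\epsilon+C\delta^{1/4}\le C\epsilon$. Hence $M\ge c\epsilon^{-2/7}$. ∎
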